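# Probabilistic Propositional Planning: Representations and Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard representations for probabilistic planning describe the effects of an action either independently or sequentially, and they are known to be equivalent up to polynomial factors. This paper compares them by running time as a function of the number $n$ of propositions. For independent effects with arbitrary dependence on the previous state, it gives an algorithm that decides in time $2.25^n$ whether the goal can be reached with probability 1. A second algorithm solves polynomial-horizon problems with independent effects exactly in time $3.09^n$. (Factors polynomial in the input size are omitted.) For sequential effects, the best possible base for both problems is 4, assuming the Strong Exponential Time Hypothesis. The paper also proves, with no complexity assumption, that in each representation every deterministic word-RAM algorithm for unbounded-horizon plan existence takes time $2^n/n^{O(1)}$. For probability-1 planning with two outcomes per action, this bound is tight up to a factor $2^{o(n)}$.

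## Introduction

A planning domain with $n$ propositions has $2^n$ states, and each of its actions has up to $4^n$ transition probabilities. Factored representations were introduced in the hope that a planner could avoid examining all of them. Boutilier, Dean, and Hanks (1995) suggested that the choice of representation matters for this purpose, and in particular whether the effects of an action on different propositions may be correlated.

Littman (1997) proved that four such representations can simulate one another with polynomial overhead. In all four, plan existence is EXPTIME-complete, and it is PSPACE-complete for polynomial horizons. His simulations add many propositions, however, and each new proposition doubles the state space. His results therefore leave two questions open. Does independence make planning faster in the worst case? Can any planner do substantially better than listing the states?

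This paper answers yes to the first question, under a standard hypothesis on satisfiability. It answers no to the second, unconditionally, for deterministic planners and unbounded horizons. The table gives the bounds obtained on the base of the exponential running time.

| | Probability 1, unbounded horizon | Any threshold, polynomial horizon |
|---|---|---|
| Independent effects | at most 2.25 | at most 3.09 |
| Sequential effects, assuming the Strong Exponential Time Hypothesis | exactly 4 | exactly 4 |
| Either kind, no assumption | at least 2 | no lower bound claimed |

Structured planners such as SPUDD (Hoey et al. 1999) are fast when their intermediate decision diagrams stay small, and the upper bounds here need no such condition. Bäckström and Jonsson (2017) give explicit exponents for deterministic planning, with conditional lower bounds. Unconditional lower bounds are known for several pebble games (Adachi, Iwata, & Kasai 1984; Berkholz 2013; OpenAI 2026), but they determine the exponent only up to a constant factor.

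The next two sections give the algorithms for independent effects. The section after them shows that sequential effects are harder, and the last technical section proves the unconditional bound.

### Basic Definitions

A planning problem has $n$ *propositions*, an *initial state* in $\{0,1\}^n$, a set of *goal propositions*, and a list of *actions*. A goal state is one in which all goal propositions are true. An action lists the propositions it may change and gives, for each, the rational probability that it is true afterward.

With *independent* effects (I), this probability is a function of the old state alone, and the new values are drawn independently. With *sequential* effects (S), it may also depend on the new values of propositions earlier in the list. The function is written as a full table (F) over a set of *parents*, or as a decision tree (T). This gives Littman's representations IF, IT, SF, and ST. Tables are special cases of trees, and independent effects are special cases of sequential ones. The *outcomes* of an action in a state are the states that follow with positive probability.

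A plan chooses each action after observing the states so far. The *plan-existence* problem asks whether some plan reaches a goal state with probability at least $\theta$. The case $\theta=1$ is the *almost-sure* problem, known in nondeterministic domains as strong cyclic planning (Cimatti et al. 2003). In the *polynomial-horizon* problem, the goal must be reached within $l$ steps, where $l$ is given in unary.

We write $L$ for the input size, and $O^*$ hides factors polynomial in $L$. Logarithms are to base 2. Algorithms are deterministic programs for a random-access machine with the usual arithmetic, bitwise, branching, and indirect-addressing instructions. A planner may use words of $O(n+\log L)$ bits at unit cost.

The *Strong Exponential Time Hypothesis* (SETH) says that for every $c<2$ there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in time $O(c^v)$ (Impagliazzo & Paturi 2001).

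## Plan Existence

This section shows that almost-sure planning with independent effects costs little more than listing the states. The number of transitions can still be about $4^n$, so the algorithm lets many transitions share each edge of a smaller graph.

An *outcome graph* is an acyclic directed graph whose sinks are the states. It has a source $(s,a)$ for every state $s$ and action $a$, and the states reachable from $(s,a)$ are exactly the outcomes of $a$ in $s$.

We use the following result of van den Brand et al. (2024, Corollary 1.9). In a directed graph with $E$ edges undergoing edge deletions, the set of vertices reachable from a fixed vertex can be maintained explicitly and deterministically in total time $E\exp(O((\log E)^{5/6}\log\log E))$. Applying such algorithms to Markov decision processes is an established technique (Chatterjee et al. 2019).

**Lemma 1** *Given an outcome graph with $E$ edges, almost-sure plan existence can be decided in time $E^{1+o(1)}$.*

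**Proof:** Add an edge $s\to(s,a)$ for every non-goal state $s$ and action $a$. Add a vertex $z$ with an edge from every goal state. Maintain the set of vertices that can reach $z$, by applying the cited algorithm to the reversed graph.

Call a state *lost* once it cannot reach $z$. For each lost state, search backward from it in the original outcome graph, marking the vertices not already marked. Whenever a source $(s,a)$ is marked, delete the edge $s\to(s,a)$. Continue until every lost state has been processed. The searches scan each edge once, which gives the time bound.

No lost state has an almost-sure plan, by induction on the order in which states are lost. Any run from such a state to the goal uses a deleted pair $(s,a)$, and that pair has an outcome that was lost earlier. So a plan that can reach the goal at all also enters an earlier lost state with positive probability.

In each remaining non-goal state, choose the first action on a path to $z$ that uses the fewest actions. None of its outcomes is lost, and one is closer to the goal. This plan succeeds with probability 1. □

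The outcomes of an action can be listed in polynomial time each, by branching on the propositions in order. Joining every source directly to its outcomes therefore gives time $O^*(4^{n+o(n)})$ for ST. It gives $O^*(2^{n+o(n)})$ when each action has $2^{o(n)}$ outcomes in each state.

With independent effects, the outcomes form a *subcube*. The propositions whose probability is 0 or 1 are fixed, and the rest are *free*. Using all $3^n$ subcubes as vertices already improves on $4^n$. We do better by keeping a sparse collection of subcubes from which all the others are cheaply assembled.

The construction uses covering families (Turán systems) multiplied across blocks of coordinates. Related constructions appear in work on partial-match and set-similarity search (Charikar, Indyk, & Panigrahy 2002; Ahle 2017).

**Lemma 2** *There are an integer $j\geq1$ and a family $\mathcal F$ of subsets of $\{1,\ldots,6j\}$, including the empty set, such that*

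1. *every $S\subseteq\{1,\ldots,6j\}$ contains some $F\in\mathcal F$ with $|S\setminus F|\le j$, and*
2. $\sum_{F\in\mathcal F}2^{-|F|}\le 2^j$.

**Proof:** For $0\le r\le5j$, put
$$\rho_r=\binom{6j}{r}\Big/\binom{r+j}{r}=\binom{7j}{r+j}\Big/\binom{7j}{j}.$$
A uniformly random $r$-element set lies inside a given $(r+j)$-element set with probability $1/\rho_r$. Draw $\lceil6j\rho_r\rceil\le7j\rho_r$ such sets independently. The probability that some $(r+j)$-element set contains none of them is at most $2^{6j}e^{-6j}<1$.

Fix a successful draw for each $r$ and let $\mathcal F$ be the union. The draw for $r=0$ supplies the empty set, which also serves all sets with fewer than $j$ elements. This proves property 1.

By the binomial theorem,
$$\sum_{F\in\mathcal F}2^{-|F|}\le 7j\sum_r2^{-r}\rho_r\le 2^j\cdot\frac{7j\,(3/2)^{7j}}{\binom{7j}{j}}.$$
The largest term in the expansion of $(1/7+6/7)^{7j}$ is term $j$, so $\binom{7j}{j}\ge(7^7/6^6)^j/(7j+1)$. Since $7^7/6^6>17.6$ and $(3/2)^7<17.1$, the last fraction is below 1 for large $j$. □

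**Theorem 1** *Almost-sure plan existence for IT and IF can be decided in time $O^*(2^{7n/6+o(n)})$, and hence in time $O^*(2.25^n)$.*

**Proof:** The objects $j$ and $\mathcal F$ of Lemma 2 are constants and are built into the algorithm. After adding fewer than $6j$ unused propositions, divide the propositions into blocks of size $6j$.

Call a subcube *standard* if its free propositions in every block form a member of $\mathcal F$. Single states are standard. Within one block there are $\sum_F2^{6j-|F|}\le2^{7j}$ possibilities, so there are at most $2^{7n/6}$ standard subcubes. Make each of them a vertex.

For a standard subcube that is not a single state, take its first block containing a free proposition. Fix the free propositions of that block in every possible way, and add an edge to each resulting subcube. These at most $2^{6j}$ subcubes are standard and partition the original one. Thus every standard subcube reaches exactly the states it contains.

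For each source $(s,a)$, evaluate the trees of $a$ in $s$ to find the subcube of outcomes. In each block, choose a member of $\mathcal F$ as in property 1, and fix the at most $j$ other free propositions in every possible way. This partitions the outcomes into at most $2^{n/6}$ standard subcubes. Add an edge from $(s,a)$ to each.

The result is an outcome graph with $O^*(2^{7n/6})$ edges, built in polynomial time per edge. Lemma 1 applies, and $2^{7/6}<2.245$. □

## Polynomial-Length Plans

This section turns to problems in which the numerical probabilities matter. With independent effects, the expected value of the next state is a multilinear polynomial in those probabilities. A step of value iteration evaluates this polynomial at $2^n$ points for each action. The evaluations can be batched by matrix multiplication, as Nüsken and Ziegler (2004) did for bivariate polynomials.

We use the fact that an $R^2\times R$ matrix and an $R\times R$ matrix can be multiplied by a bilinear algorithm in $O(R^{3.252})$ arithmetic operations (Le Gall & Urrutia 2018).

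**Theorem 2** *For IT and IF, the optimal success probability over a polynomial horizon, and a plan that attains it, can be computed exactly in time $O^*(3.09^n)$.*

**Proof:** Let $V_t(s)$ be the best probability of reaching the goal from $s$ within $t$ steps. It is 1 at goal states. Elsewhere $V_0(s)=0$ and
$$V_{t+1}(s)=\max_a\sum_{s'}\Pr(s'\mid s,a)\,V_t(s').$$

Assume $n$ is even and put $R=2^{n/2}$. Split $s'$ into halves $(y,z)$ and regard $V_t$ as an $R\times R$ matrix. Independence gives $\Pr(y,z\mid s,a)=A_a[s,y]\,B_a[s,z]$, where $A_a$ and $B_a$ are $R^2\times R$ matrices with entries computable in polynomial time. The sum over $s'$ is therefore
$$\sum_z(A_aV_t)[s,z]\;B_a[s,z].$$
One matrix product and $O(R^3)$ further operations compute it for all $s$. This is repeated for each action and each $t<l$, and the maximizing actions form the plan.

Let $D$ be the product of the denominators in the input. Then $D^{nt}V_t$, $D^{n/2}A_a$, and $D^{n/2}B_a$ have integer entries of polynomial length. The matrix product recursively applies a fixed rational bilinear scheme to depth $O(n)$, so all numbers keep polynomial length. Finally, $2^{3.252/2}<3.09$. □

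For ST, the same recurrence evaluated term by term takes time $O^*(4^n)$.

There is evidence that the base 2.25 of Theorem 1 is out of reach for the numerical problem. Williams (2005) finds a maximum cut of a $v$-vertex graph in time $2^{\omega v/3+o(v)}$, where $\omega\ge2$ is the exponent of matrix multiplication. By the next theorem, any base below $2^{4/3}\approx2.52$ would improve on this for every bounded degree, even if $\omega=2$.

**Theorem 3** *If polynomial-horizon plan existence for IF can be decided in time $O^*(c^n)$, then maximum cuts in graphs of any fixed maximum degree can be computed in time $c^{v/2+o(v)}$.*

**Proof:** Assume $v$ is even and divide the vertices equally into left and right, with two-colorings $x$ and $y$. Put $\lambda=2^{v+1}$ and $Z=\sum_{x,y}\lambda^{\mathrm{cut}(x,y)}$. A cut of size at least $K$ exists exactly when $Z\ge\lambda^K$.

For a right vertex $i$, let $z_i(x,b)=\lambda^e$, where $e$ is the number of its left neighbors not colored $b$. Put $z_i(x)=z_i(x,0)+z_i(x,1)\le2\lambda^\Delta$, where $\Delta$ is the degree bound. The *trial* of an edge succeeds with probability 1 if the edge is cut and $1/\lambda$ otherwise.

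The planning problem has propositions $p_1,\ldots,p_{v/2}$ and a single action, which uses a two-bit counter to go through three phases.

1. Draw $p=x$ uniformly.
2. Overwrite each $p_i$ with $y_i$, drawn with probability $z_i(x,y_i)/z_i(x)$. At the same time, run a trial with success probability $z_i(x)/(2\lambda^\Delta)$ for each $i$, and run the trials of the edges within the left half.
3. Run the trials of the edges within the right half.

There are $O(v)$ independent trials, each depending on $O(1)$ old values. Bundle the trials of each phase in groups of at most $\lceil\log v\rceil$. Record the joint success of a group in one flag, which is unchanged in other phases. The tables have polynomial size, and $n=v/2+O(v/\log v)$.

The goal is to complete phase 3 with all flags true. The factors $z_i(x)$ cancel, so the success probability is $Z$ times a known constant. One threshold query thus tests each $K$. The cut itself is found by fixing the colors one at a time, using extra trials that succeed only for the chosen color. □

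## Representational Inequivalence

This section shows that, under SETH, neither algorithm extends to sequential effects. A sequential effect can examine the old state and most of the new state together, so one transition can test a condition on nearly $2n$ bits.

We use the sparsification lemma of Impagliazzo, Paturi, and Zane (2001). For every $k$ and $\varepsilon>0$ there is a $C$ such that a $k$-CNF formula on $v$ variables can be rewritten, in time $2^{\varepsilon v}v^{O(1)}$, as a disjunction of at most $2^{\varepsilon v}$ such formulas with at most $Cv$ clauses each.

**Theorem 4** *Suppose that almost-sure or polynomial-horizon plan existence for SF can be decided in time $O^*(c^n)$. Then for all $k$ and $\delta>0$, $k$-SAT can be solved in time $O((\sqrt c+\delta)^v)$. Under SETH, the infimum of the attainable bases is therefore 4 for both problems, in both SF and ST.*

**Proof:** By sparsification, it suffices to solve a $k$-CNF formula with at most $Cv$ clauses in time $c^{v/2+o(v)}$. Assume $v$ is even. Divide the clauses into $O(v/\log v)$ groups of at most $\lceil\log v\rceil$ clauses.

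The planning problem has propositions $p_1,\ldots,p_{v/2}$ and one flag per group, all initially false. The goal propositions are the flags. The only action first sets each $p_i$ by a fair coin. The old and new values of the $p_i$ then form an assignment to the $v$ variables, and each flag is set according to whether this assignment satisfies its group. A flag has $O(k\log v)$ parents, so the tables have polynomial size. Also $n=v/2+o(v)$.

If the formula is unsatisfiable, the goal is never reached. If it is satisfiable, then from any state two steps reach the goal with probability at least $2^{-v}$, so the goal is eventually reached with probability 1. Satisfiability is thus decided by almost-sure plan existence, and also by plan existence with $l=2$ and $\theta=2^{-v}$.

The matching upper bounds were noted after Lemma 1 and Theorem 2. □

The separation needs much less than SETH. Extending Theorem 1 to SF would solve $k$-SAT in time $O(1.5^v)$ for every $k$, and extending Theorem 2 would give $O(1.76^v)$.

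There is no conflict with Littman's equivalence, which allows the number of propositions to grow. Theorems 1 and 4 show that, under SETH, this growth is unavoidable. A polynomial-time translation from SF to IT that preserves just the answer to the almost-sure problem cannot always use at most $(12/7-\varepsilon)n$ propositions.

## An Unconditional Lower Bound

This section shows that no deterministic planner can beat the number of states by more than a polynomial factor. The bound applies even to the task of choosing a reasonable first action. Call an IF problem *simple* if every table has at most two parents and every action has at most two outcomes in each state.

The proof simulates $T$ steps of a random-access machine with $\log T+O(\log\log T)$ propositions. The classical simulation of computations by games (Chandra, Kozen, & Stockmeyer 1981) remembers both a time and a memory position, which takes at least twice as many. Here the game remembers one address in a routing network.

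Steps 1 and 2 below adapt the single-use memory and online routing with which Heath, Kolesnikov, and Ostrovsky (2023) and Heath (2023) simulate machines by cyclic circuits. We need a version whose addresses can be updated in place, so we give it in full. Letting chance play one side of the game follows Littman (1997).

**Lemma 3** *For every program $D$ there is a constant $a$ with the following property. Given $2\le m\le w$ and an input of at most $w$ bits, one can build in time $w^{O(1)}$ a simple problem with at most $m+a\log w$ propositions and $w$ distinguished actions, called doors. Suppose that $D$, on this input, outputs $j\in\{1,\ldots,w\}$ within $2^m$ steps using numbers of at most $w$ bits. Then some plan beginning with door $j$ succeeds with probability 1, and every plan beginning with another action succeeds with probability at most $2^{-2^m}$.*

**Proof:** There are four steps.

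*Step 1: reading each word once.* We recast the computation as a sequence of words $s_0,\ldots,s_{T-1}$ of length $w^{O(1)}$, where $T=2^{k-1}$ and $k=m+O(\log w)$. The sequence has these properties.

- $s_{t+1}=C(s_t,r_t)$, where the circuit $C$ and the word $s_0$ can be built in time $w^{O(1)}$.
- $s_t$ contains a $k$-bit *request* $\pi(t)$. Either $\pi(t)\le t$ and the *reply* is $r_t=s_{\pi(t)}$, or $\pi(t)=T+t$ and $r_t=0$.
- $\pi$ is one-to-one.
- In a $w$-bit output field of $s_{T-1}$, bit $j$ alone is 1.

Store the memory of $D$ as a binary tree of depth $w$, with null pointers for all-zero subtrees. The word $s_t$ holds $t$, the input, the processor state, a root pointer, room for one root-to-leaf path, and one *published* tree node. A pointer to a node is the time at which it was published.

To access a cell, fetch the nodes on its path, one per step. Then publish fresh copies from the leaf upward, each pointing to the fresh child and to the unchanged other child, and update the root pointer. Do this for loads as well as stores. Steps that fetch nothing use $\pi(t)=T+t$.

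A fetched node never again belongs to the tree, so no word is fetched twice. Loading the input and running $D$ take $O(w(w+2^m))$ steps, after which the sequence idles.

*Step 2: routing the requests.* For $0\le d\le k$, the *$d$-group* of $t$ consists of the times whose requests agree with $\pi(t)$ in the top $d$ bits. It has at most $2^{k-d}$ members. Let $p_d(t)$ be those $d$ bits followed by the number of earlier members of the group, written in $k-d$ bits. Each $p_d$ is one-to-one, with $p_0(t)=t$ and $p_k(t)=\pi(t)$.

For $d<k$, let $b_d(t)$ be bit $d+1$ of $\pi(t)$ from the top. For $0\le i\le k$, let $h_{d,i}(t)$ take its low $i$ bits from $p_{d+1}(t)$ and its other bits from $p_d(t)$. These addresses lead from $p_d(t)$ to $p_{d+1}(t)$ one bit at a time.

The map $t\mapsto(b_d(t),h_{d,i}(t))$ is one-to-one. To see this, suppose $t<t'$ have the same image. They then share a $(d+1)$-group. Counting the members of the two groups in $(t,t']$, and using the agreement of the high bits, gives
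$$0<p_{d+1}(t')-p_{d+1}(t)\le p_d(t')-p_d(t)<2^i.$$
But the agreement of the low bits makes the first difference a multiple of $2^i$, a contradiction.

We can therefore define arrays with $k$-bit addresses by giving each $t<T$ the following entries, where $b=b_d(t)$. All other entries are undefined.

- $S[t]=s_t$.
- $O_d[p_d(t)]=(\pi(t),p_0(t),\ldots,p_d(t))$.
- $K_d[p_d(t)]=(c_0,c_1)$, where $c_\beta$ counts the members $t'\le t$ of the $d$-group of $t$ with $b_d(t')=\beta$.
- $X_{d,i,b}[h_{d,i}(t)]=(\pi(t),p_0(t),\ldots,p_{d+1}(t))$.
- $I_d[p_d(t)]$ and $Y_{d,i,b}[h_{d,i}(t)]$ both equal $(\pi(t),p_0(t),\ldots,p_k(t),r_t)$.

Here $d\le k$ for $O$ and $I$, and $d<k$ for $K$, $X$, and $Y$. The request travels out through $O$ and $X$, and the reply returns through $I$ and $Y$.

The following *rules* produce an entry at address $x$ from at most two *premises*. A rule mentioning $x'$ stands for two rules, one with $x'=x$ and one in which $x'$ is $x$ with its $i$th lowest bit flipped.

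1. $S[0]=s_0$. For $0<x<T$, compute $S[x]$ from $S[x-1]$ and $I_0[x-1]$ using $C$.
2. Compute $O_0[x]$ from $S[x]$.
3. If the low $k-d$ bits of $x$ are zero, compute $K_d[x]$ from $O_d[x]$. Otherwise compute it from $O_d[x]$ and $K_d[x-1]$.
4. Compute $X_{d,0,b}[x]$ from $O_d[x]$ and $K_d[x]$, provided bit $d+1$ of the request is $b$. The new address $p_{d+1}$ is the top $d+1$ bits of the request followed by $c_b-1$.
5. For $i\ge1$, copy $X_{d,i,b}[x]$ from $X_{d,i-1,b}[x']$, provided $x$ is the address $h_{d,i}$ determined by that premise. Copy $O_{d+1}[x]$ from $X_{d,k,b}[x]$.
6. Compute $I_k[x]$ from $O_k[x]$ and $S[x]$ if $x<T$, and from $O_k[x]$ alone otherwise.
7. Copy $Y_{d,k,b}[x]$ from $I_{d+1}[x]$, provided bit $d+1$ of the request is $b$.
8. For $i\ge1$, copy $Y_{d,i-1,b}[x]$ from $Y_{d,i,b}[x']$, provided $x$ is the address $h_{d,i-1}$ determined by that premise. Copy $I_d[x]$ from $Y_{d,0,b}[x]$.

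There are $O(k^2)$ rules. Each is a circuit of size $w^{O(1)}$ that takes $x$ and the premises, and returns a word together with a *guard* bit for its proviso.

The rules are *sound*: if the premises are defined and the guard holds, then the target entry is defined and equals the word returned. This follows from the definitions, since each defined premise belongs to a unique time. In rule 3, the entry at $x-1$ belongs to the preceding member of the same group.

The rules are also *grounded*: in some ordering, every defined entry is produced from earlier ones. Order the entries by $t$, and the entries of one $t$ along its outward and return journey. The only premises belonging to other times occur in rules 1, 3, and 6, and those times are earlier.

*Step 3: a game with one address.* A *prover* and a *skeptic* play on a flowchart with a $k$-bit register $x$. The flowchart has a node for each claim of the form "$U[x]$ is defined and its bit $e$ is $\beta$," where $U$ is one of the arrays.

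At such a node the prover names a rule for $U$. The skeptic then challenges the claim that the guard is 1, the claim that output bit $e$ is $\beta$, or the claim that some premise is defined. In the last case the prover must claim a value for the first bit of that premise.

To defend a claimed value of a gate, the prover names values for its inputs that produce it, losing if there are none. The skeptic selects one of them. A claim about a constant or a bit of $x$ is checked directly and ends the game. For a claim about a bit of a premise, the register is changed to the address of the premise and play moves to the corresponding array claim. Infinite play counts against the prover.

The prover can force a win from an array claim exactly when it is true. If it is true, he wins by making true claims and naming the rules given by groundedness. For the converse, use induction on the number of moves within which he forces a win. Every later array claim that can arise under his strategy is then true. So the premises of his rule are defined, and, working up the circuit, all his gate claims are true. Soundness gives the original claim.

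The register changes only by a decrement or a bit flip, and either can be done in place with $O(k)$ nodes. The game is thus a flowchart with $q=w^{O(1)}$ nodes, built from the rules alone. Each node is a binary choice, a bit test, a bit assignment, or an ending. There are $M=q2^k$ positions, so a prover who can force a win can do so within $M$ moves. Otherwise the skeptic can keep the play forever outside the prover's winning positions.

*Step 4: the planning problem.* Form a new flowchart whose start node has $w$ outgoing edges, the doors. Door $u$ leads to its own copy of this loop.

- (a) Set $x=T-1$ and play the game from the claim that bit $u$ of the output field of $S[x]$ is 0. The planner chooses for the skeptic and fair coins choose for the prover. Before each move, toss another coin and go to (b) on tails. Also go to (b) if the prover loses. If he wins, go to a node with no outgoing edges.
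- (b) Toss up to $3M$ coins, using the register as a counter with $3q$ tosses for each value. Return to (a) at the first tail. If all are heads, go to the goal node.

For $u=j$ the claim is false, so the planner can keep the prover from ever winning. Stage (b) is then attempted until it succeeds, and the goal is reached with probability 1.

For $u\ne j$ the claim is true. Whatever the planner does, each visit to (a) ends in a win for the prover with probability at least $4^{-M}$. Each visit to (b) succeeds with probability $8^{-M}$. The success probability is therefore at most
$$8^{-M}\sum_{i\ge0}(1-4^{-M})^i=2^{-M}\le2^{-2^m}.$$

It remains to write this flowchart in IF. Use $k$ propositions for the register and one for a coin, so that a toss is a random assignment followed by a test. Use $g=O(\log w)$ propositions for the binary name of the current node. The goal propositions are flags $\mathit{ok}_0,\ldots,\mathit{ok}_g$, initially true, and $\mathit{done}$, initially false.

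Each edge of the flowchart becomes an action. The action performs the assignment, if any, at the node it leaves, and writes the name of the node it enters. It sets $\mathit{done}$ if that node is the goal. For $i\ge1$, it makes $\mathit{ok}_i$ false if bit $i$ of the old node name does not match the node it leaves. It makes $\mathit{ok}_0$ false if it follows the wrong branch of a test.

No action restores an $\mathit{ok}$ flag, so only runs that follow the flowchart can succeed. The problem is simple and has $k+2g+3=m+O(\log w)$ propositions. □

The lower bound now follows by diagonalization, as in the time hierarchy theorem for random-access machines (Cook & Reckhow 1973).

**Theorem 5** *There are a constant $c$ and simple problems $P_n$, with $n$ propositions and computable in time $n^{O(1)}$, such that the following hold for all large $n$. (How large depends on the algorithm.)*

1. *$P_n$ has an almost-sure plan. However, if a deterministic planner names a first action for $P_n$ within $2^n/n^c$ steps, then every plan beginning with that action succeeds with probability at most $2^{-n}$.*
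2. *Every deterministic algorithm for almost-sure plan existence takes more than $2^n/n^{c+2}$ steps on some simple problem with $n$ propositions and size $n^{O(1)}$. This holds even if it need only distinguish success probability 1 from success probability at most $2^{-n}$.*

**Proof:** Number the programs by their binary descriptions. On input $(\ell,n)$, let $D$ simulate each of programs $1,\ldots,\ell-1$ on the same input for $2^\ell$ steps. It abandons any run that would produce a number longer than $\ell^2$ bits. It outputs the least $j\in\{1,\ldots,\ell\}$ that none of the runs output.

For large $\ell$ and $n\le2\ell$, this takes $2^\ell\ell^{O(1)}$ steps and uses numbers of at most $\ell^3$ bits. Lemma 3, with $w=\ell^3$ and $m=\ell+O(\log\ell)$, gives a problem with at most $\ell+a'\log\ell$ propositions, where $a'$ is an absolute constant. Define $P_n$ by taking $\ell=\lfloor n-a'\log n\rfloor$ and adding unused propositions. Put $c=a'+1$.

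Given a planner $A$, let $A'$ be the program that reads $(\ell,n)$, builds $P_n$, runs $A$, and outputs the number of the door that $A$ names, if any. Suppose $A$ finishes within $2^n/n^c$ steps. Then $A'$ takes $n^{O(1)}+O(2^n/n^c)\le2^\ell$ steps and uses numbers of $O(n)\le\ell^2$ bits. For large $n$ it is among the first $\ell-1$ programs, so its output differs from that of $D$. Part 1 follows from Lemma 3.

For part 2, move the initial state of $P_n$ behind each of the first $\ell$ doors. Exactly one of the resulting problems has an almost-sure plan, and the others have success probability at most $2^{-n}$. An algorithm that classified each within $2^n/n^{c+2}$ steps would find the correct door within $2^n/n^c$ steps, contradicting part 1. □

Simple problems belong to all four representations, so Theorem 5 applies to each. Together with Lemma 1, it shows that almost-sure planning with two outcomes per action, on problems of polynomial size, has deterministic time complexity $2^{n\pm o(n)}$.

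## Discussion

This paper distinguishes two costs in probabilistic planning: the $2^n$ states and the $4^n$ transitions. With an unbounded horizon, no deterministic planner avoids the first. Independent effects remove much of the second, however densely the new state depends on the old. Under SETH, sequential effects restore it in full, even when only $o(n)$ propositions use them. In this sense the representational distinction drawn by Boutilier, Dean, and Hanks survives Littman's equivalence theorem.

The results have limits. The separation is conditional, and for polynomial horizons an unconditional exponential lower bound would separate P from PSPACE. Theorem 5 covers only deterministic algorithms, and extending it to randomized ones would separate BPP from EXPTIME. Its problems are artificial, and their successful plans have doubly exponential expected length. The algorithms of Theorems 1 and 2 have large constants and are not proposed as practical planners.

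Several exponents remain undetermined. For almost-sure planning with independent effects, the best base lies between 2 and $2^{7/6}$. For an unbounded horizon and an arbitrary threshold, Theorem 5 still applies, but the methods here give no improvement on linear programming over all states. Whether independence yields an exponential saving in that case is left open.

## References

Adachi, A.; Iwata, S.; and Kasai, T. 1984. Some combinatorial game problems require $\Omega(n^k)$ time. *Journal of the ACM* 31(2):361–376.

Ahle, T. D. 2017. Optimal Las Vegas locality sensitive data structures. In *Proceedings of FOCS*.

Bäckström, C., and Jonsson, P. 2017. Time and space bounds for planning. *Journal of Artificial Intelligence Research* 60.

Berkholz, C. 2013. Lower bounds for existential pebble games and $k$-consistency tests. *Logical Methods in Computer Science* 9(4).

Boutilier, C.; Dean, T.; and Hanks, S. 1995. Planning under uncertainty: Structural assumptions and computational leverage. In *Proceedings of the European Workshop on Planning*.

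Chandra, A. K.; Kozen, D. C.; and Stockmeyer, L. J. 1981. Alternation. *Journal of the ACM* 28(1):114–133.

Charikar, M.; Indyk, P.; and Panigrahy, R. 2002. New algorithms for subset query, partial match, orthogonal range searching, and related problems. In *Proceedings of ICALP*.

Chatterjee, K.; Dvořák, W.; Henzinger, M.; and Svozil, A. 2019. Near-linear time algorithms for Streett objectives in graphs and MDPs. In *Proceedings of CONCUR*.

Cimatti, A.; Pistore, M.; Roveri, M.; and Traverso, P. 2003. Weak, strong, and strong cyclic planning via symbolic model checking. *Artificial Intelligence* 147:35–84.

Cook, S. A., and Reckhow, R. A. 1973. Time bounded random access machines. *Journal of Computer and System Sciences* 7(4):354–375.

Heath, D. 2023. Parallel RAM from cyclic circuits. arXiv:2309.05133.

Heath, D.; Kolesnikov, V.; and Ostrovsky, R. 2023. Tri-state circuits: A circuit model that captures RAM. In *Proceedings of CRYPTO*.

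Hoey, J.; St-Aubin, R.; Hu, A.; and Boutilier, C. 1999. SPUDD: Stochastic planning using decision diagrams. In *Proceedings of UAI*.

Impagliazzo, R., and Paturi, R. 2001. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62(2):367–375.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4):512–530.

Le Gall, F., and Urrutia, F. 2018. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. In *Proceedings of SODA*.

Littman, M. L. 1997. Probabilistic propositional planning: Representations and complexity. In *Proceedings of AAAI*.

Nüsken, M., and Ziegler, M. 2004. Fast multipoint evaluation of bivariate polynomials. In *Proceedings of ESA*.

OpenAI. 2026. Unconditional time lower bounds for Weisfeiler–Leman equivalence. Preprint, github.com/openai/math.

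van den Brand, J.; Chen, L.; Kyng, R.; Liu, Y. P.; Meierhans, S.; Probst Gutenberg, M.; and Sachdeva, S. 2024. Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality. arXiv:2407.10830.

Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348:357–365.
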